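# THE COST OF FORGETTING IN CONTINUOUS CHAIN-OF-THOUGHT REASONING WITH NOISY ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous reasoner can keep intermediate results in its feedback vector or in the key–value (KV) cache of earlier thoughts. The standard constructions for graph search keep the whole visited set in one of these places. We determine the cost of keeping less. We study constant-depth softmax Transformers whose attention outputs carry inverse-polynomial Gaussian noise. They retain $S$ bits between thoughts (at least one per attention coordinate), always see the whole prompt, and see the whole latent history at answer readout. Consider directed reachability with $N$ reachable nodes in a prompt of $N^{\lceil\log N\rceil}$ tokens. For $\log^5N\le S\le N$, the optimal number of thoughts is $2^{\Theta(\log^2(N/S))}$, up to factors polynomial in $N$. Full history permits $O(N)$ thoughts, whereas $N^{1-\delta}$ bits force $N^{\Theta(\log N)}$, however they are encoded. On prompts of polynomial length we obtain polynomial gaps of arbitrarily large degree. The lower bound uses no complexity assumption. Its main tool converts a reasoner on suitably encoded prompts into a branching program with nearly the same memory. The case of noise-free attention remains open.

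## 1 INTRODUCTION

Coconut reasons by returning a hidden state to the model's input (Hao et al., 2025). Zhu et al. (2025) showed that such a thought can hold a superposition of all nodes reached in a graph search. Anonymous (2027) showed that it need only hold the current frontier, because cached thoughts can hold the earlier ones. Both constructions store the visited set, and they differ in where they put it.

Experiments suggest that much less might suffice. In the *thinking prev-1* intervention of Anonymous (2027), a thought sees only the prompt, itself and its predecessor, while the answer sees all thoughts. Accuracy on GSM8K falls by about three points. Nadgir et al. (2026) also find that the prompt and a short recent window preserve much of a model's accuracy. A sufficiency theorem cannot tell us how far this extends: *must the history of a search be stored anywhere, or can superposition, recomputation and a final look at the trajectory replace it?*

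We answer this question for constant-depth models that tolerate a small amount of noise in their attention outputs. Our contributions are threefold:

- We prove a step–memory lower bound for directed reachability (Theorem 1). It allows arbitrary weights, arbitrary positionwise maps, and any policy for evicting or compressing earlier thoughts. The prompt cache is free, and so is the entire latent history at readout.
- We give two-block constructions that match the bound, up to the constant in the exponent and polynomial factors, when $N$ reachable nodes lie in a prompt of $N^{\lceil\log N\rceil}$ tokens (Theorem 2 and Corollary 3). Polynomially many thoughts then suffice exactly when $S\ge N/2^{O(\sqrt{\log N})}$. This threshold is the same for feedback memory and for cache memory.
- We prove a lifting theorem that transfers time–space lower bounds from branching programs to these models on encoded prompts (Theorem 4). It applies to any task.

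## 2 Motivating Observations

**Observation 1: Forgetting loses no information.** Every discarded thought can be recomputed from the prompt. Lower bounds for compressing the prompt cache, such as those of Haris & Onak (2025), therefore do not apply. We must bound the cost of recomputation.

**Observation 2: Attention is stronger than local search.** A head can follow edges backwards or average over many nodes. Every prompt position also performs several layers of computation before thinking begins. A lower bound for algorithms that walk along edges does not cover these operations.

**Observation 3: The reachable set is the natural size parameter.** If $\mathsf L=\mathsf{NL}$, a reasoner with $O(\log n)$ bits solves reachability on $n$ tokens in $n^{O(1)}$ steps. A bound superpolynomial in $n$ would thus separate these classes. We instead compare with the number $N$ of reachable nodes, which governs the cost of search with full history.

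## 3 Bounded-History Model of Continuous Reasoning

### 3.1 Graph Reachability and the Recurrent Interface

Logarithms have base two.

**Graph task.** An instance of $\mathrm{REACH}(n,N)$ is a prompt
$$\langle s\rangle,\ s_1,t_1,\langle e\rangle,\ s_2,t_2,\langle e\rangle,\ \dots,\ \langle Q\rangle,c_1,c_2,\langle R\rangle,r$$
of at most $n$ tokens, with node names in $[n]$. It lists a directed graph of out-degree at most two. At most $N$ nodes are reachable from the root $r$, including exactly one of the candidates $c_1,c_2$. The task is to name that candidate.

**Transformer.** The model has $L$ layers, each with $d$ scalar attention *channels*. A head of dimension $d'$ counts as $d'$ channels. A channel has a real score function $\alpha$ and a value function $v$ with range $[-1,1]$. At position $i$ in layer $\ell$ it returns
$$\frac{\sum_j e^{\alpha(h_i,h_j)}\,v(h_j)}{\sum_j e^{\alpha(h_i,h_j)}}+\xi,\qquad \xi\sim\mathcal N(0,\varepsilon^2).\tag{1}$$
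Here $h=h^{(\ell-1)}$, the sums range over visible positions, and all noise terms are independent.

The state $h_i^{(\ell)}$ is a function of $h_i^{(\ell-1)}$ and the $d$ outputs. At prompt positions, $h_i^{(0)}$ is a function of $i$ and the token, and attention is causal. All these functions are arbitrary and may depend on $n$ and $N$. States may have unlimited precision.

**Thinking and readout.** A *reasoner* takes $t\ge1$ latent steps and carries a memory $\sigma_\tau\in\{0,1\}^S$, with $\sigma_0$ fixed. We require $d\le S$.

At step $\tau$, the pair $(\tau,\sigma_{\tau-1})$ determines the input state and a finite list of retained states for each layer. The step attends to the whole prompt, the retained states and itself. The new memory is any function of $\sigma_{\tau-1}$ and the states just computed.

Finally, one answer position, initialized from $\sigma_t$, attends to the prompt, **all $t$ latent positions** and itself. The reasoner *solves* the task if it is correct with probability at least $2/3$ on every instance.

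**Scope.** Coconut with width $d$, $p$-bit coordinates and a window of $w$ thoughts has $S=O(wLdp)$. Thinking prev-1 is the case $w=1$. Learned eviction and compression are also covered, provided that what they retain fits in $S$ bits. The root token is constant in our hard instances, so its position can serve as Coconut's first latent step.

A model that is correct under all attention errors of magnitude at most $\eta$ also tolerates Gaussian noise with $\varepsilon=\eta/O(\sqrt{\log(ntLd)})$.

### 3.2 The Step–Memory Tradeoff

**Theorem 1 (Lower bound).** *Fix $L\ge1$ and let $c=1/(60L+150)$. Let $n$ be sufficiently large, let $0<\varepsilon\le1$, and suppose that*
$$\Lambda:=\frac{N}{S(\log n)^{2L+6}}\ge64 .$$
*Every $L$-layer reasoner with noise $\varepsilon$ and $S$ bits of memory that solves $\mathrm{REACH}(n,N)$, even on acyclic graphs only, has*
$$t\ \ge\ \frac{\varepsilon^4}{S^3(\log n)^{13}}\cdot2^{\,c\min\{\log^2\Lambda,\ \log n\}} .$$

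**Theorem 2 (Upper bounds).** *There is a constant $C$ such that, for $4\le N\le n$ and $\varepsilon\le1/(C\log n)$, two-layer reasoners with dot-product attention and constant-depth ReLU positionwise maps solve $\mathrm{REACH}(n,N)$ as follows.*

i. ***Full history.*** *Width $O(\log n)$ and $O(N)$ steps suffice.*

ii. ***Bounded memory.*** *For $C\log^2n\le S\le N$, it suffices to have $S$ bits and $N^C\,2^{C\log^2(N\log^2n/S)}$ steps. The memory can be held entirely in feedback, or in a sliding window with width $O(\log n)$.*

**Corollary 3.** *Fix $L\ge2$ and $\gamma>0$. Let $n=N^{\lceil\log N\rceil}$ and $\varepsilon=N^{-\gamma}$. For large $N$ and $\log^5N\le S\le N$, the least number $t^*$ of steps with which an $L$-layer, $S$-bit reasoner solves $\mathrm{REACH}(n,N)$ satisfies*
$$\Omega\big(\log^2(N/S)\big)-O(\log N)\ \le\ \log t^*\ \le\ O\big(\log^2(N/S)+\log N\big).$$
*In particular, $t^*=N^{\Theta(\log N)}$ if $S\le N^{1-\delta}$ for a fixed $\delta>0$. Moreover, $t^*=N^{O(1)}$ if and only if $S\ge N/2^{O(\sqrt{\log N})}$.*

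*Proof.* Both $\log\Lambda$ and $\log(N\log^2n/S)$ differ from $\log(N/S)$ by $O(\log\log N)$. The upper bound therefore follows from Theorem 2. The lower bound is trivial if $\Lambda<64$. Otherwise $\log^2\Lambda\le\log n$, and it follows from Theorem 1. ∎

Thus, in this setting, thinking prev-1 with $dp\le N^{1-\delta}$ needs $N^{\Omega(\log N)}$ thoughts, even if the model is designed for that restriction.

Polynomial prompts already give large gaps. For fixed $K$, take $n=N^K$, $\varepsilon=N^{-\gamma}$ and $S\le N^{1-\delta}$. Then Theorem 1 gives $t\ge N^{cK-4\gamma-3-o(1)}$.

Theorem 2 is proved in Appendix C.

## 4 Proof of the Lower Bound

A *branching program* is a directed acyclic graph whose internal nodes each read one input variable and branch on its value. Its *space* is the logarithm of its number of nodes, and its *time* is the length of its longest path. A randomized program is a distribution over such programs.

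### 4.1 From Attention to Branching Programs

**Theorem 4 (Lifting).** *Fix integers $L,a\ge1$. For every sufficiently large $M=2^b$ there is a function $G:\{0,1\}^g\to\{0,1\}$, with $g\le M^{2L+1}$, that has the following properties.*

i. ***Cheap evaluation.*** *A branching program with at most $M^{2L+1}$ internal nodes computes $G$ in time $O(b^{2L+1})$.*

ii. ***Simulation.*** *Let $f$ be a partial function on $\{0,1\}^Z$, where $Zg\le M^a$. Let $P$ map $x=(x_1,\dots,x_Z)\in(\{0,1\}^g)^Z$ to prompts of a fixed length at most $M^a$, with each token depending on at most one bit of $x$. Suppose that an $L$-layer reasoner with*
$$S\le M^{1/30},\qquad M^{-1/30}\le\varepsilon\le1,\qquad t\le M$$
*outputs $f(G(x_1),\dots,G(x_Z))$ on $P(x)$ with probability at least $2/3$ whenever that value is defined. Then a randomized branching program computes $f$ with probability at least $0.6$, in space $O(Sb^3)$ and time $O(tS^3b^{12}/\varepsilon^4)$.*

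**Proof outline.** We first replace each noisy softmax by samples from its attention distribution. A prompt position may draw polynomially many samples, so its state may depend on polynomially many bits.

Each level of $G$ hides one meaningful bit in a large array, at an address given by parities. A random restriction determines which bits a state can depend on while the address is still undetermined. We then choose the address at random, and only constantly many of those bits remain meaningful. One level of $G$ handles one layer.

After $L$ levels, one more restriction turns every sample drawn by a thought into a shallow decision tree. Readout is simulated by replaying the thoughts. The full proof is in Appendix A.

### 4.2 Graphs That Force Revisits

A *table* assigns to each of $M$ names an entry consisting of $D$ names, its out-neighbors. Three names are reserved sinks: $\bot$, $c_1$ and $c_2$. Another $W$ fixed names are *start names*.

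**Theorem 5.** *For integers $s,\kappa\ge1$, set*
$$m=4(s+\kappa+10),\qquad D=64\cdot2^\kappa,\qquad W=mD^3,\qquad V=3^\kappa W .$$
*If $M\ge4V2^{\kappa^2}$, there is a distribution on acyclic tables with the following properties.*

i. *The start names reach at most $V$ unreserved names, and exactly one of $c_1,c_2$.*

ii. *Every branching program of space $s$ and time $2^{\kappa^2}$ identifies that candidate with probability below $0.51$, even if each query returns a whole entry.*

**Proof outline.** The graph is a recursive bundle of wires. At each level, a wire branches into $D$ lower-level wires. One continues, and the others come from a shared pool of dead ends. A searcher with a visited set explores each dead end once. A searcher with small memory recognizes few of them, so each level multiplies its time by $\Omega(D)$. Each level only triples the number of nodes. The full proof is in Appendix B.

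### 4.3 Proof of Theorem 1

**Parameters.** Let $a=2L+5$, so that $c=1/(30a)$. Let $M=2^b$ be the largest power of two with $M^a\le n$. Then $M\ge n^{1/(2a)}$.

If $S$ or $1/\varepsilon$ exceeds $M^{1/30}$, the claimed bound is at most $M^{-1/10}n^c\le1$. If $t>M$, the bound also holds. We may therefore assume the numerical hypotheses of Theorem 4.

Let $s=O(Sb^3)$ be the space bound of that theorem, and put
$$\kappa=\Big\lfloor\min\big\{\tfrac16\log\Lambda,\ \sqrt{b/2}\big\}\Big\rfloor\ge1 .$$
Then $2^{\kappa^2}\le\sqrt M$ and $V=O(24^\kappa Sb^3)\le\sqrt M/4$, so Theorem 5 applies. Write a table as a string $z$ of $Z=MDb$ bits. On the support of the hard distribution, let $f(z)$ be the reachable candidate.

**Encoding as a graph.** Given $x$ with $z_i=G(x_i)$ for all $i$, build a graph as follows.

- Every name has a *hub*. The hubs of reserved names are sinks, and those of $c_1,c_2$ are the candidates.
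- A fixed binary tree leads from the root to the hubs of the start names.
- From the hub of each unreserved name, a fixed binary tree leads to $D$ slots.
- Each slot begins a depth-$b$ decision tree that reads the name stored in that slot and ends at its hub.
- Every node of these decision trees is replaced by a copy of the program for $G$, acting on the appropriate $x_i$. A program node has one outgoing edge, selected by the bit it reads.

List the edges in a fixed order. Each token depends on at most one bit of $x$. There are at most $M^{2L+4}$ nodes and $M^a$ tokens, and $Zg\le M^a$.

From a hub, the next hubs reached are exactly those in its table entry. Hence the graph is acyclic and its answer is $f(z)$. Only one path is followed through each copy of $G$, so the number of reachable nodes is
$$O(VD\,b^{2L+2})=O(48^\kappa Sb^{2L+5})\le N .$$

**Conclusion.** Theorem 4 gives a randomized program for $f$ with success probability $0.6$. Fix its randomness to preserve this probability on the hard distribution. By Theorem 5, its time $O(tS^3b^{12}/\varepsilon^4)$ exceeds $2^{\kappa^2}$. Finally,
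$$\kappa^2\ge\tfrac14\min\big\{\tfrac1{36}\log^2\Lambda,\ b/2\big\}\ge c\min\{\log^2\Lambda,\log n\}.$$
One further factor of $\log n$ absorbs the implicit constant. ∎

## 5 Other Related Work

**Limits of reasoning models.** The closest Transformer result is due to Zhang (2026). It separates compressed latent loops from chain of thought, assuming $\mathsf P\not\subseteq\mathsf{DSPACE}(\mathrm{polylog}\,n)$, in a model whose prompt positions are not updated by attention. That paper proposes lower bounds for explicit tasks as a next step. Theorem 1 gives one without a complexity assumption and with multi-layer prompt processing, at the price of the noise in (1).

Amiri et al. (2025), building on Hahn (2020), use restrictions to prove linear step bounds for hard attention, including for reachability. Their invariant, that each state depends on few input bits, is also ours. Chen et al. (2024) prove unconditional bounds for multi-layer decoders without chain of thought. These works do not give step–memory tradeoffs.

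**Time and space for reachability.** Cook & Rackoff (1980) studied automata that move pebbles on a graph. For their node-named extension, Edmonds et al. (1999) proved a time bound of $2^{\Omega(\log^2(N/S))}$ when $S\le N^{1-\delta}$, and a bound with a $\log\log N$ loss in the exponent for larger $S$. Appendix B follows their strategy of recursively doubling a graph and bounding progress in short intervals. The interval method goes back to Borodin & Cook (1982). Our version allows arbitrary encodings in memory and queries to arbitrary names. The algorithm in Appendix C adapts Savitch (1970) and Barnes et al. (1998).

**Techniques.** Our gadget is built from the generalized addressing function of Babai et al. (2003). Removing one gadget level per layer follows the pattern of depth-hierarchy proofs (Håstad, 1986; Rossman et al., 2015). The Gaussian simulation is a Bernoulli-factory argument in the spirit of Dughmi et al. (2017). Li & Wang (2025) use a context window as a queue, as we do in Appendix C.

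## 6 Concluding Remarks

In the setting of Corollary 3, the total memory available during thinking determines the cost of search, up to the constant in the exponent and polynomial factors. Feedback and cached history both attain this tradeoff. History that becomes visible only at readout does not change it.

Our lower bound concerns worst-case prompts much longer than their reachable part, and we have not optimized its constants. The proof also needs noise. Exact attention can compute sums that depend on every token, and a small number of samples cannot reproduce them. Whether Theorem 1 has a noise-free analogue is the main question left open.

## A Proof of the Lifting Theorem

Implicit constants depend only on $L$ and $a$, and $M$ is large relative to them.

### A.1 Replacing Noisy Attention by Samples

**Lemma 6.** *Let $J$ be a large integer and $0<\varepsilon\le1$. Suppose we have $J^2+1$ batches, each of $k_0=\lceil128J^2/\varepsilon^2\rceil$ independent signs with unknown common mean $o$. From the batch means and independent randomness, one can produce a variable within total variation distance $2^{-\Omega(J)}$ of $\mathcal N(o,\varepsilon^2)$.*

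*Proof.* Let $\mu$ be the first batch mean. Perform $J$ rounds. In each round, draw $\zeta\sim\mathcal N(0,1)$, take fresh batch means $\mu_1,\dots,\mu_J$, and form
$$Y_l=\frac{\zeta(\mu_l-\mu)}{\varepsilon},\qquad E=\sum_{j=0}^J\frac{Y_1\cdots Y_j}{j!}.$$
Accept with probability $E/2$, clipped to $[0,1]$. Output $\mu+\varepsilon\zeta$ for the first accepted round, or $\mu$ if none accepts.

Call a batch mean *accurate* if it is within $\eta=\varepsilon/(8\sqrt J)$ of $o$. By Hoeffding's inequality, this fails with probability at most $2e^{-J}$. Condition on an accurate $\mu$ and put $\theta=(o-\mu)/\varepsilon$.

Fix $\zeta$ with $|\zeta|\le\sqrt J$. The $Y_l$ are independent with mean $\zeta\theta$, and
$$\|Y_l\|_2\le\sqrt J\,(k_0^{-1/2}+\eta)/\varepsilon\le1/4 .$$
Hence $\mathbb E[E]=e^{\zeta\theta}\pm2^{-\Omega(J)}$ and $\|E\|_2\le e^{1/4}$.

If every $\mu_l$ is accurate, then $|Y_l|\le1/4$ and $|E-1|<0.3$, so no clipping occurs. By Cauchy–Schwarz, clipping changes the expectation by $O(\sqrt{Je^{-J}})$. The acceptance probability is therefore $\frac12e^{\zeta\theta}\pm2^{-\Omega(J)}$.

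The standard normal density $\varphi$ satisfies
$$\tfrac12\varphi(\zeta)e^{\zeta\theta}=\tfrac12e^{\theta^2/2}\varphi(\zeta-\theta).$$
The region $|\zeta|>\sqrt J$ has mass $2^{-\Omega(J)}$ under both $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$. So each round accepts with probability at least $1/3$, and an accepted $\zeta$ is within $2^{-\Omega(J)}$ of $\mathcal N(\theta,1)$. Since $\mu+\varepsilon\theta=o$, the lemma follows. ∎

**The sampled reasoner.** To draw one sign for a channel, add independent standard Gumbel variables to the scores and select the maximizer, breaking ties in a fixed order. The selected position has the softmax distribution. Return $+1$ if its value exceeds an independent uniform threshold in $[-1,1]$, and $-1$ otherwise. The mean of this sign is the noise-free part of (1).

Apply Lemma 6 to every channel at every position, with $J=\Theta(b)$ chosen to give error at most $M^{-a-2}$. There are at most $M^{a+1}$ channel evaluations. Replacing them in causal order changes the answer distribution by at most $1/M$ on each prompt.

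Each channel now uses $k=O(b^4/\varepsilon^2)$ signs, so $dk\le M^{1/8}$. Let $\omega$ collect all the randomness of this *sampled reasoner*. Given $\omega$, a channel's output is determined by its batch counts, which occupy $O(b^3)$ bits.

### A.2 Decision Lists

A *$p$-restriction* independently leaves each variable free with probability $p$, and otherwise sets it to a uniform bit. We use the switching lemma (Håstad, 1986; see O'Donnell, 2014, Section 4.4):

> After a $p$-restriction, a DNF of width $w$ has decision-tree depth greater than $u$ with probability at most $(10pw)^u$.

A *list* of width $w$ is a sequence of conjunctions, called *terms*, with at most $w$ literals each. We require that every input satisfies some term. The *winner* is the first satisfied term. The *prefixes* of the list are the DNFs formed by its initial segments.

**Lemma 7.** *Suppose that, after a restriction, every prefix of a list with $F$ terms has decision-tree depth at most $u$. Then:*

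i. *The winner can be found with $u\lceil\log F\rceil$ queries and $O(u+\log F)$ bits of memory.*

ii. *The winner depends on at most $2^{2u+1}$ variables.*

*Proof.* Part (i) is binary search. For (ii), the prefixes increase pointwise, and the mean of each is a multiple of $2^{-u}$. Two prefixes with equal means are equal, so at most $2^u+1$ are distinct. Each depends on fewer than $2^u$ variables, and together they determine the winner. ∎

### A.3 The Gadget and Its Projection

Set
$$K=2a+2,\qquad p=\frac{2^{-32(2a+3)}}{20K},\qquad q=\lceil(a+1)b/p\rceil .$$
Let $\mathrm{Par}$ be parity on $q$ bits. The function $\mathrm{Addr}$ takes $b$ blocks of $q$ bits and an array of $M$ bits. It returns the array cell addressed by the $b$ block parities.

Define $G$ by starting with $\mathrm{Par}$ and then, $L$ times, replacing every variable by a copy of $\mathrm{Addr}$ on fresh variables.

The function $\mathrm{Par}$ has a program with at most $2q\le M$ internal nodes and time $q$. The function $\mathrm{Addr}$ has one with at most $(2q+1)M\le M^2$ internal nodes and time $qb+1$. Node counts, times and numbers of variables multiply under substitution. This proves Theorem 4(i) and the bound on $g$.

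**Projection.** We remove the levels one at a time, starting with the innermost. At each level, draw a $p$-restriction of all current variables. Call it *regular* if every parity block at this level has a free variable and every array has at least $pM/2$ free cells. There are at most $M^a$ blocks and arrays. Since $(1-p)^q\le M^{-a-1}$, a Chernoff bound and a union bound give regularity with probability $1-O(1/M)$.

At an $\mathrm{Addr}$ level, choose a uniformly random free cell in each array, independently. Set the free address variables so that they select this cell, and set the other free cells to zero. The chosen cell now equals the output of its gadget. It becomes a variable of the next level.

At the $\mathrm{Par}$ level, keep one free variable in block $i$ and set the others to zero. Set the survivor to $z_i$ or $1-z_i$, so that the parity is $z_i$.

If a restriction is not regular, use instead any fixed substitution that preserves the gadget outputs.

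The result is a random map $\pi:z\mapsto x$ with $G(x_i)=z_i$ for all $i$. It is independent of $\omega$.

### A.4 Prompt Positions

**Lemma 8.** *Fix $\omega$. With probability $1-O(1/M)$, after $\ell\le L$ levels have been removed, every prompt state in layers $0,\dots,\ell$ depends on at most $K$ current variables.*

*Proof.* For $\ell=0$ this is the hypothesis on $P$. Suppose that the property holds for $\ell-1$. Further restriction preserves it in those layers.

Consider one sign drawn at position $i$ in layer $\ell$. Form a term for each $j\le i$ and each assignment to the variables on which $h_i^{(\ell-1)}$ and $h_j^{(\ell-1)}$ depend. A term determines the perturbed score and the value of position $j$. Sort the terms by decreasing perturbed score, breaking ties as above. This list has width at most $2K$ and at most $4^KM^a$ terms, and its winner determines the sign.

The layer has at most $M^{a+1}$ such lists, and hence at most $M^{2a+2}$ prefixes. Let $u=\lfloor b/16\rfloor\ge b/32$. A prefix has depth greater than $u$ after the restriction with probability at most
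$$(20pK)^u\le M^{-2a-3}.$$
So with probability $1-O(1/M)$, the restriction is regular and every prefix has depth at most $u$.

By Lemma 7(ii), each sign then depends on at most $2M^{1/8}$ variables. Thus $h_i^{(\ell)}$ depends on a set $I_i$ of at most
$$K+2dkM^{1/8}\le M^{1/3}$$
variables.

The sets $I_i$ are determined *before* the array cells are chosen. Each cell is chosen with probability at most $2/(pM)$. Choices in distinct arrays are independent, and two cells of the same array are never both chosen. The probability that $I_i$ contains at least $K$ chosen cells is therefore at most
$$\Big(\frac{2M^{1/3}}{pM}\Big)^K\le M^{-K/2}=M^{-a-1}.$$
Only chosen cells remain variables. A union bound over positions completes the induction. ∎

### A.5 Latent Steps and Answer Readout

Fix $\omega$, and fix the first $L$ levels of the projection so that the conclusion of Lemma 8 holds. We simulate the sampled reasoner by a machine that accesses its input only by requesting winners of lists.

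**Records.** The *record* of step $\tau$ consists of $\tau$, $\sigma_{\tau-1}$ and the batch counts of its $Ld$ channels. Since $d\le S$, it has $O(Sb^3)$ bits. It determines all states of that step exactly, as well as $\sigma_\tau$. The machine stores records and never needs to store real numbers.

**Thinking.** The machine builds a record one sign at a time, in layer order. The partial record determines the state that issues the current attention query.

The best prompt position for this sign is the winner of a width-$K$ list with at most $2^KM^a$ terms. The winning term determines that position's perturbed score and value. Those of the retained states and of the current position follow from the record. Hence one list request gives the sign, and all of thinking takes $tLdk$ requests.

**Readout.** After one pass of thinking, the machine starts a record for the answer position. Each of its $Ldk$ signs also requires the best latent position.

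To find it, the machine replays thinking from $\sigma_0$. Since $\omega$ is fixed, the same trajectory recurs. The machine keeps the record of the best step so far and compares it with each newly completed record. It then compares the result with the best prompt position and with the answer position itself.

The machine holds $O(1)$ records and counters. It therefore uses $s_0=O(Sb^3)$ bits and makes
$$O(t(dk)^2)=O(tS^2b^8/\varepsilon^4)$$
requests.

**Removing the lists.** Each memory configuration specifies at most one list, so there are at most $2^{s_0}M^{a+1}$ prefixes in all. Apply the last restriction, at the $\mathrm{Par}$ level, and let $u=s_0+(a+2)b$. Since $10pK\le1/2$, all these prefixes have depth at most $u$ with probability at least $1-1/M$.

By Lemma 7(i), each request then costs $O(ub)=O(Sb^4)$ queries to $z$ and $O(u)$ additional bits. We obtain a branching program of space $O(Sb^3)$ and time $O(tS^3b^{12}/\varepsilon^4)$. For every $z$, it returns the answer of the sampled reasoner on $P(\pi(z))$.

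**Success probability.** Draw $(\omega,\pi)$. Use this program if all the good events above hold, and a constant program otherwise. For each $z$ in the domain of $f$, the prompt $P(\pi(z))$ encodes $z$ and is independent of $\omega$. The program is therefore correct with probability at least $2/3-O(1/M)\ge0.6$. This proves Theorem 4. ∎

## B Proof of the Graph Lower Bound

Write $\rho=2^\kappa=D/64$ and $T=\rho^\kappa$.

### B.1 Recursive Bundles

A *bundle* with $w$ wires has $w$ entry nodes and $w$ exit nodes. At level $0$, it consists of $w$ isolated nodes, each serving as both an entry and an exit.

A level-$(j+1)$ bundle with $w$ wires consists of two independent level-$j$ bundles: a *front* with $w$ wires and a *back* with $2w$ wires. They are joined by an independent random *junction*:

- A uniformly random injection assigns a back wire to each front wire. The assigned back wires are *live*, and the other $w$ are *dead*.
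- Each front exit receives an ordered list of $D$ out-neighbors. One uniformly random slot holds the entry of its live wire. The other slots hold entries of independent, uniformly random dead wires.

The new bundle's $i$th entry is the front's $i$th entry. Its $i$th exit is the exit of the live wire assigned to $i$. Exits of dead wires are sinks.

By induction, a level-$j$ bundle with $w$ wires is acyclic and has $3^jw$ nodes. Each wire has a path from its entry to its exit, called its *spine*. Within a bundle, spines are disjoint, and every spine node except the entry has exactly one incoming edge.

Take a level-$\kappa$ bundle with $W$ wires. Give its entries the start names. Give all other nodes distinct, uniformly random names from the remaining unreserved ones. Sinks and unused names have table entry $(\bot,\dots,\bot)$. For now, the $W$ final exits are sinks.

### B.2 Progress at One Junction

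A *run* is an execution of the branching program from some program node, which need not be the initial one.

**Lemma 9.** *Fix a program node and a bundle $\beta$ of positive level in the recursion. Let $Q=\rho m$, and consider the run from that node of any fixed length at most $T$. With probability at most $3\cdot2^{-m/4}$, it queries at least $m$ distinct exits of $\beta$ while querying at most $Q$ distinct exits of each of its front and back.*

*Proof.* Say that the run *opens* a list when it queries a front exit, and *tests* a back wire when it first queries that wire's exit. A wire is *listed* once its entry has appeared in an opened list. Stop the run before it exceeds $Q$ openings or $Q$ tests.

Querying a new exit of $\beta$ means testing a live wire. We divide these successful tests into three classes.

**Unlisted wires.** A query is a *guess* if its name is neither reserved nor a start name, and has not appeared in an earlier query or answer of this run. A guess is *lucky* if it names a node.

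Condition on the unnamed graph and on all name assignments and unused names exposed so far. The unexposed nodes have uniformly random distinct names among at least $M-3-V-T\ge M/2$ possibilities. So a guess is lucky with conditional probability at most $2V/M$. The probability of at least $m/4$ lucky guesses is at most
$$(2TV/M)^{m/4}\le2^{-m/4}.$$

Suppose that a wire is tested before it is listed. Consider the first query to any node of its spine. That node's name could previously have appeared only in the table entry of its predecessor on the spine, or in an opened list if it is the wire's entry. Neither has happened, so the query is a lucky guess. Spines are disjoint. Except with probability $2^{-m/4}$, this class therefore has fewer than $m/4$ successes.

**The junction game.** For the other two classes, condition on all names and on all junctions except that of $\beta$. Only the table entries of front and back exits remain unknown. We may assume that a test reveals whether the wire is dead and, if it is live, which front wire owns it.

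Call a slot of an opened list *fresh* if its wire is untested and occupies no other opened slot. An untested live wire in an opened list always occupies a fresh slot.

Suppose that list $i$ is open and its live wire is untested. Given the history, that wire is uniformly distributed over the fresh slots of list $i$. To see this, take two wires in such slots. Exchange them in the injection and in all unopened lists, leaving the opened lists unchanged. This is a bijection between the junctions consistent with the history in which the first wire is live and those in which the second is. All junctions are equally likely.

**Lists with many fresh slots.** Suppose that a tested wire occupies a fresh slot in a list with at least $D/2$ fresh slots. It is live with conditional probability at most $2/D$. The probability of at least $m/4$ such successes is at most
$$\binom{Q}{m/4}\Big(\frac2D\Big)^{m/4}\le\Big(\frac{8e\rho}{D}\Big)^{m/4}\le2^{-m/4}.$$

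**Lists with few fresh slots.** Let $R$ count the opened slots whose wire also occupies an earlier opened slot. At most $Q+2R$ slots ever cease to be fresh. Each list yields at most one success, so lists with fewer than $D/2$ fresh slots yield at most
$$\frac{2(Q+2R)}{D}=\frac m{32}+\frac{4R}D$$
successes.

To bound $R$, condition also on the injection and on the positions of the live slots. Live slots never repeat. Dead slots are revealed as independent uniform choices among at least $W$ wires. At most $QD$ slots are opened, and each repeats an earlier wire with conditional probability at most $QD/W$. Thus
$$\Pr\Big[R\ge\frac{mD}{16}\Big]\le\Big(\frac{16eQ^2D}{mW}\Big)^{mD/16}=\Big(\frac e{256}\Big)^{mD/16}\le2^{-m/4}.$$

Outside the three exceptional events, the number of successes is below $m/4+m/4+m/32+m/4<m$. ∎

### B.3 Proof of Theorem 5

There are at most $2^s$ program nodes and fewer than $2^\kappa$ bundles of positive level. Apply Lemma 9 to each pair, using runs of length $\rho^j$ for bundles of level $j$. With probability at least $1-3\cdot2^{-10}$, none of these events occurs.

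In that case we claim that *every run of length $\rho^j$ queries fewer than $m$ exits of each level-$j$ bundle*. This is immediate for $j=0$. A run of length $\rho^{j+1}$ splits into $\rho$ runs of length $\rho^j$. By induction, it queries at most $\rho m$ exits of each of the front and back of any level-$(j+1)$ bundle. Since the event in Lemma 9 does not occur, the claim follows.

In particular, the complete execution queries fewer than $m$ of the $W$ final exits.

Now choose a final exit and a candidate, independently and uniformly. Put the candidate in the first slot of that exit's table entry. This defines the hard distribution, and it satisfies part (i).

If the execution on the unmodified table misses the chosen exit, the modification does not affect it. It is then correct with conditional probability $1/2$. Its total success probability is at most
$$\frac12+\frac3{1024}+\frac mW<0.51 .\qquad∎$$

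## C Detailed Construction of the Two-Block Transformer

### C.1 Records and Lookups

A *word* is a string of $O(\log n)$ bits, stored as signs. The feedback contains a constant number of registers and an optional record to be cached. Copying, comparing, adding and selecting words have constant-depth Boolean circuits of polynomial size, and hence constant-depth ReLU networks.

**Block 1.** As in Anonymous (2027), two heads copy the two preceding tokens to each prompt position. We implement them by matching sign codes of $i-1$ and $i-2$, supplied by the positional embedding, against position codes. The positionwise map then forms tagged records for edges, candidates and the root. At a latent position, it passes on the registers and the optional record.

**Block 2.** A lookup head matches a tag and one field of a record. If the code has $\Delta$ signs, an exact match has inner product $\Delta$, and a mismatch has inner product at most $\Delta-2$. Give $\langle s\rangle$ score $\Delta-1$ and the value "absent".

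For edge lookups, add $\pm j/(4n)$ to the score of prompt position $j$. The two signs select the last and the first edge with a given source. All other lookups that we use have at most one match.

Scale the scores so that each relevant softmax output is within $1/4$ of the selected record in every coordinate. The constructions below evaluate $2^{O(\log^2n)}$ channels. For $\varepsilon\le1/(C\log n)$ with $C$ large, all noise terms have magnitude below $1/4$ with probability at least $2/3$. ReLU ramps then recover every record exactly. The answer position copies its output from a register.

### C.2 Search with Full History

Cache a record $(i,v)$ when $v$ is the $i$th node discovered, beginning with the root. For $i=1,2,\dots$, retrieve $v$ by its index and look up its out-neighbors. Look up each neighbor by name, and cache it if it is absent. Stop when a candidate is discovered. Each node takes $O(1)$ steps, which proves Theorem 2(i).

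### C.3 Search with Bounded Memory

Let $4\le B\le N$. For a set $A$ of reachable nodes, let $\Gamma_j(A)$ be the set of nodes within distance $2^j$ from $A$.

**Short distances.** For $|A|\le B$, the procedure $\mathrm{Next}(A,j,v)$ returns the $B$ smallest names in $\Gamma_j(A)$ that exceed $v$, or all of them if there are fewer. Repeated calls enumerate $\Gamma_j(A)$ in batches.

For $j=0$, the procedure reads the out-edges of $A$. For $j>0$, it enumerates $\Gamma_{j-1}(A)$ in batches $A'$, calls $\mathrm{Next}(A',j-1,v)$ on each, and keeps the $B$ smallest distinct results. This is correct because
$$\Gamma_j(A)=\bigcup_{A'}\Gamma_{j-1}(A').$$
A call stores $O(B)$ words and makes at most $2\lceil N/B\rceil+1\le5N/B$ recursive calls.

**Landmarks.** Set $j=\lceil\log(2N/B)\rceil$ and $\lambda=2^j$, and start with $A=\{r\}$. As long as some $u\in\Gamma_{j+1}(A)$ satisfies
$$|\Gamma_j(A\cup\{u\})|\ge|\Gamma_j(A)|+\lambda,$$
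add one such $u$ to $A$. The condition is checked by enumeration. At most $N/\lambda\le B/2$ nodes are added, so every set passed to $\mathrm{Next}$ has at most $B$ elements.

At termination, $\Gamma_{j+1}(A)$ is the whole reachable set. Otherwise there is a shortest path $v_0,\dots,v_{2\lambda+1}$ starting in $A$. The node $u=v_{\lambda+1}$ would then add $v_{\lambda+1},\dots,v_{2\lambda+1}$ to $\Gamma_j(A)$, a contradiction. One final enumeration finds the reachable candidate.

The algorithm uses an array of $w=O(B\log N)$ words and $N^{O(1)}(5N/B)^{j+1}$ word operations. Taking $B=\Theta(S/\log^2n)$ gives the stated memory and operation bounds.

**Placing the memory.** If the array is part of the feedback, each word operation takes $O(1)$ steps and no latent history is needed.

Alternatively, keep only the registers in feedback, and let each step see the $w-1$ preceding thoughts. Step $\tau$ caches the array word with address $\tau\bmod w$. It also retrieves the word with the next address and passes it, modified if necessary, to the next step. The first pass initializes the array. Every word is rewritten before it leaves the window, and each word operation takes $O(w)$ steps. This factor is polynomial in $N$, which proves Theorem 2(ii). ∎
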